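# The limits of small initialization in noisy low-tubal-rank tensor recovery: a quadratic sample barrier under Gaussian measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized gradient descent (FGD), started near zero and stopped early, is known to estimate a well-conditioned $n\times n\times k$ tensor of tubal-rank $r$ with squared error of order $nkr\sigma^2/m$. This bound charges every Fourier slice the largest slice rank. We ask when $kr$ can be replaced by the total rank $d$, the sum of the slice ranks. For fixed $n\ge2$, full-width factors and vanishing initialization, we show that the threshold is $m\approx d^2$, up to logarithms. Above it, FGD has error $\widetilde O(d\sigma^2/m)$ for every positive semidefinite target, whatever its condition number. Below it, there is a fixed target of tubal-rank two on which every iterate has error $\Omega(k\sigma^2/m)$, the rate of unregularized least squares. The lower bound holds for standard Gaussian measurements and Gaussian noise. In the extreme case, FGD is inconsistent even with oracle stopping, while a thresholding estimator has error $\widetilde O(\sigma^2/\sqrt m)$.

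## 1 Introduction

In noisy low-tubal-rank tensor recovery, a positive semidefinite tensor $\mathcal X_\star\in\mathbb R^{n\times n\times k}$ is observed through $y_i=\langle\mathcal A_i,\mathcal X_\star\rangle+s_i$, $i=1,\dots,m$. We write this as $\boldsymbol y=\mathfrak M(\mathcal X_\star)+\boldsymbol s$. FGD runs gradient descent on

$$f(\mathcal U)=\frac1{4m}\|\boldsymbol y-\mathfrak M(\mathcal U*\mathcal U^\top)\|^2,\qquad \mathcal U\in\mathbb R^{n\times R\times k},$$

where $*$ is the t-product. Liu et al. (2026) proved that small initialization and early stopping give squared error $O(\kappa^4nkr\sigma^2/m)$. Here $r$ is the tubal-rank, $\kappa$ the condition number and $\sigma^2$ the noise variance. The width $R$ does not appear.

Their theorem assumes that all $k$ Fourier slices have rank $r$, so that the total rank is $d=kr$. It also needs a tensor restricted isometry (t-RIP) constant $\delta\lesssim1/(\sqrt{kr}\,\kappa^4)$, which Gaussian measurements provide when $m\gtrsim nd^2\kappa^8$.

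If the slice ranks differ, $d$ can be far smaller than $kr$. Since small initialization ignores surplus columns, one might expect it to ignore surplus frequencies too. One might also expect $d^2$ to be an artifact of the analysis. This raises the question:

***How many Gaussian measurements does FGD with small initialization need to reach an error governed by the total rank?***

Our contributions are as follows. Throughout, $n\ge2$ is fixed, $R\ge n$, $m\gtrsim k$, and the initialization scale tends to zero.

**A lower bound for Gaussian measurements.** If $d\le k$ and $m\le d^2/\operatorname{polylog}m$, some target of total rank at most $d$ forces error $\Omega(k\sigma^2/m)$ at every iteration. The target is chosen before the measurements are drawn. No stopping rule, and no further decrease of the step size or the initialization, avoids this error.

**A matching upper bound.** If $m\gtrsim d^2\log m$, early-stopped FGD has error $O(d\sigma^2\log m/m)$. This needs no assumption on the individual slice ranks, the condition number or the signal strength.

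**A separation from explicit regularization.** Thresholded least squares attains the same error for all $m\gtrsim k$. The barrier therefore belongs to the algorithm, and the ratio of the two errors can be $\widetilde\Omega(\sqrt m)$.

### 1.1 Related works

**Table 1.** Results for FGD with small initialization and Gaussian measurements. Factors depending only on $n$ are omitted, and $m\gtrsim k$.

| Result | Targets | Sample size | Squared error |
|---|---|---|---|
| Liu et al. (2026) | equal slice ranks, strong signal | $m\gtrsim d^2\kappa^8$ | $\lesssim\kappa^4d\sigma^2/m$ |
| Theorem 2 | all of total rank $\le d$ | $m\gtrsim d^2\log m$ | $\lesssim d\sigma^2\log m/m$ |
| Theorem 1 | one of total rank $\le d\le k$ | $m\log^{48}m\le d^2$ | $\gtrsim k\sigma^2/m$ at all times |

**Over-parameterized tensor recovery.** Liu et al. (2024) analyze FGD from a spectral start, with an error bound proportional to $R$. Karnik et al. (2024) treat small initialization without noise. Their analysis and that of Liu et al. (2026) build on the matrix theory of Li et al. (2018), Stöger and Soltanolkotabi (2021) and Ding et al. (2022). Agyei-Kodie et al. (2026) show that unequal slice ranks change the local geometry of the noiseless problem but create no spurious minima.

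**Quadratic sample sizes.** Li et al. (2018) conjectured that a constant RIP parameter suffices for implicit regularization, which would make the sample size linear in the rank. The sparse regression analysis of Vaškevičius et al. (2019) also has a quadratic requirement. For exactly parameterized matrix sensing from a spectral start, Stöger and Zhu (2024) reduced the requirement to $m\gtrsim nr\kappa^2$. Negative results on the bias of matrix factorization, such as Razin and Cohen (2020) and Li et al. (2021), use specially designed observations. We know of no earlier proof that early-stopped FGD needs a quadratic number of standard Gaussian measurements.

**Borrowed ideas.** We use the picture of a trajectory moving from saddle to saddle (Li et al., 2021). We track dormant coordinates on a logarithmic scale, as Pesme and Flammarion (2023) do for diagonal networks. The growth of products of non-commuting random matrices goes back to Furstenberg (1963). All the dynamical statements we need are proved here.

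## 2 Preliminaries

Let $X^{(0)},\dots,X^{(k-1)}$ be the frontal slices of the unnormalized Fourier transform of $\mathcal X$ along its third mode. The t-product multiplies these slices, and $\top$ takes their conjugate transposes (Kilmer and Martin, 2011). A tensor is symmetric, or positive semidefinite (PSD), if all its slices are Hermitian, or PSD. Its tubal-rank and total rank are

$$\max_j\operatorname{rank}X^{(j)}\qquad\text{and}\qquad\sum_j\operatorname{rank}X^{(j)}.$$

The total rank is $k$ times the average rank.

For a real tensor, slices $j$ and $k-j$ are conjugate. We call the indices $0\le j\le k/2$ *blocks*. Block $0$, and block $k/2$ for even $k$, are *real*, and the others are *complex*. Let $\mathbb H$ be the real Euclidean space of symmetric tensors, with

$$|X|^2=k\|\mathcal X\|_F^2=\sum_{j=0}^{k-1}\|X^{(j)}\|_F^2,\qquad\|X\|=\max_j\|X^{(j)}\|.$$

We also write $|\cdot|$ for the Euclidean norm of a vector. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in decreasing order. The constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, depend only on $n$.

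## 3 Main results

### 3.1 Factorized gradient descent and assumptions

We study $\mathcal U_{t+1}=\mathcal U_t-\eta\nabla f(\mathcal U_t)$ and write $\mathcal X_t=\mathcal U_t*\mathcal U_t^\top$. This is the update of Liu et al. (2026) with each $\mathcal A_i$ replaced by its symmetric part, which leaves $\boldsymbol y$ unchanged. Fix $n\ge2$, a large constant $C_0$ and a small constant $c_0$. We assume:

1. The $\mathcal A_i$ have i.i.d. $\mathcal N(0,1)$ entries. The noise $\boldsymbol s\sim\mathcal N(0,\sigma^2I)$ is independent of them, $\sigma>0$, and $m\ge C_0k$.
2. $R\ge n$ and $\mathcal U_0=\alpha\mathcal U$, where every slice of $\mathcal U$ has rank $n$.
3. $0<\eta\le c_0/\big(\sqrt k\,(\|\mathcal X_\star\|_F+\sigma)\big)$.

Any t-RIP condition already requires $m\gtrsim k$. A Gaussian $\mathcal U$ satisfies (2) almost surely.

### 3.2 Theoretical guarantees

**Theorem 1 (Lower bound).** *Assume (1) and $k\ge\sqrt m\log^{24}m$. There is a deterministic PSD tensor $\mathcal X_\star$, of tubal-rank $2$ and total rank at most $\sqrt m\log^{24}m$, with the following property. With probability at least $1-1/m$, for all $R,\mathcal U,\eta$ satisfying (2) and (3),*

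$$\liminf_{\alpha\to0}\ \inf_{t\ge0}\ \|\mathcal X_t-\mathcal X_\star\|_F^2\ \ge\ c\,\frac{k\sigma^2}m.$$

The next theorem shows that $\sqrt m$ is the right order. Put $\varepsilon=C_1\sigma\sqrt{k\log m/m}$, where $C_1$ is a large constant.

**Theorem 2 (Upper bound).** *Assume (1) and $m\ge Cd^2\log m$. With probability at least $1-1/m$, the following holds for every PSD target of total rank at most $d$ and all $R,\mathcal U,\eta$ satisfying (2) and (3). At $\hat t=\lfloor\log(1/\alpha)/(4\eta\varepsilon)\rfloor$,*

$$\limsup_{\alpha\to0}\ \|\mathcal X_{\hat t}-\mathcal X_\star\|_F^2\ \le\ C\,\frac{d\sigma^2\log m}m.$$

**Proposition 3 (Explicit regularization).** *Assume (1). Compute the least squares estimator over $\mathbb H$ and delete its slices of spectral norm at most $\varepsilon$. With probability at least $1-1/m$, the squared Frobenius error is at most $Cd\sigma^2\log m/m$ for every $d$ and every target of total rank $d$.*

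**Remark 1 (Size of the gap).** Take $k=\lfloor m/C_0\rfloor$ with $m$ large, and the target of Theorem 1. Every FGD iterate has error at least $c\sigma^2$, while Proposition 3 gives $C\sigma^2m^{-1/2}\log^{25}m$. The signal is well above the noise: its smallest nonzero eigenvalue is at least $c\,\varepsilon\,m^{1/4}/\log^{12}m$.

**Remark 2 (Comparison with Liu et al., 2026).** In our regime, Theorem 2 removes their equal-rank assumption, their signal-strength assumption and all dependence on $\kappa$, at the cost of logarithms. Theorem 1 shows that the square in the sample size cannot then be removed as well. It also applies to their validation rule, which selects an iterate. The target lies outside their hypotheses, so their theorem is not contradicted.

**Remark 3 (Scope).** The target in Theorem 1 is very ill-conditioned, with $\log\kappa\asymp\sqrt m\log^2m$. The theorem therefore limits guarantees that are uniform in $\kappa$. It holds for every $\alpha$ below an instance-dependent threshold, and we make no claim for larger $\alpha$ or for $R<n$. The logarithmic powers are not optimized.

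### 3.3 Proof sketch

The target has a *ladder* of $J\approx\sqrt m\log m$ rank-one blocks of rapidly decreasing size. Below the ladder lie a few *weak* blocks of rank two. All other blocks are zero. A singular value equal to $\alpha^D$ is said to have *depth* $D$.

**I. Plateau phase.** FGD learns the ladder one level at a time. While it waits for level $i$, the residual is almost constant. Each dormant complex block $j$ is then driven by a GUE matrix $W_{ij}$ of relative size $m^{-1/2}$. Residuals at different levels are orthogonal, so these matrices are independent.

**II. Accumulation phase.** If the $W_{ij}$ commuted, their effects would cancel like a random walk, leaving $\sqrt{J/m}\ll1$. They do not commute. On each long plateau the dormant factor turns toward the top eigenvector of $W_{ij}$ and grows at the top eigenvalue, whose mean is positive. These gains add up and reach order one after about $\sqrt m$ levels. At the end of the ladder, the first singular value of most zero blocks has depth about $m^{-1/4}$. The second singular value of each weak block still has depth of order one.

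**III. Overfitting phase.** The zero blocks now fit the noise before the weak blocks are learned. Early iterates miss signal. Late iterates have a training loss far below that of $\mathcal X_\star$, so they cannot be close to it.

## 4 Conclusion

For fixed $n\ge2$ and $m\gtrsim k$, full-width FGD with vanishing initialization adapts to the total rank, uniformly over targets, at $m\approx d^2$ Gaussian measurements. Below this threshold, early stopping can gain no more than a constant factor over least squares. The dependence on $n$, and the threshold for moderate condition numbers, remain open.

## References

- E. Agyei-Kodie, L. Huang, S. Li, X. Liang. Strict-saddle landscapes and multi-rank geometry in low-tubal-rank tensor sensing. arXiv:2609.37865, 2026.
- L. Ding, Z. Qin, L. Jiang, J. Zhou, Z. Zhu. A validation approach to over-parameterized matrix and image recovery. arXiv:2209.10675, 2022.
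- H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 1963.
- S. Karnik, A. Veselovska, M. Iwen, F. Krahmer. Implicit regularization for tubal tensor factorizations via gradient descent. arXiv:2410.16247, 2024.
- M. Kilmer, C. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.*, 2011.
- Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*, 2018.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*, 2021.
- Z. Liu, Z. Han, Y. Tang, X.-L. Zhao, Y. Wang. Low-tubal-rank tensor recovery via factorized gradient descent. *IEEE Trans. Signal Process.*, 2024.
- Z. Liu, H. Geng, X. Wang, Y. Tang, Z. Han, Y. Wang. The power of small initialization in noisy low-tubal-rank tensor recovery. *ICLR*, 2026. arXiv:2603.02729.
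- S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
- N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.
- D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- D. Stöger, Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276, 2024.
- T. Vaškevičius, V. Kanade, P. Rebeschini. Implicit regularization for optimal sparse recovery. *NeurIPS*, 2019.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Organization of the appendix

Appendix B rewrites FGD in the Fourier domain and proves Proposition 3. Appendices C and D prove Theorems 1 and 2. Appendix E contains two deterministic lemmas about a single block.

## B Additional preliminaries

Put

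$$\Lambda=\log m,\qquad\mu_q=\Lambda^q/\sqrt m,\qquad\tau=\sigma\sqrt{k/m},\qquad L=\log(1/\alpha).$$

Since $m\ge C_0$, we may take $m$ larger than any constant. We always take $\alpha$ small enough. As $\alpha\to0$ with all other data fixed, $o(1)$ denotes a vanishing quantity and $O_*(1)$ a bounded one, uniformly in $t$.

Let $A=\sqrt{k/m}\,\mathfrak M|_{\mathbb H}$ and $\xi=\sqrt{k/m}\,\boldsymbol s$. In an orthonormal basis of $\mathbb H$, the matrix $A$ has i.i.d. $\mathcal N(0,1/m)$ entries, and $\xi\sim\mathcal N(0,\tau^2I)$. Define

$$H=A^*A,\quad E=A^*\xi,\quad Z_t=X_\star-X_t,\quad\rho_t=AZ_t+\xi,\quad G_t=A^*\rho_t=HZ_t+E.$$

FGD becomes

$$U_{t+1}^{(j)}=(I+\eta G_t^{(j)})U_t^{(j)},\qquad X_{t+1}-X_t=\eta(G_tX_t+X_tG_t)+\eta^2G_tX_tG_t,\tag{B.1}$$

with products taken blockwise. Let $P_j$ be the projection onto block $j$.

**Lemma 1.** *With probability at least $1-1/(2m)$,*

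$$\tfrac12I\preceq H\preceq\tfrac32I,\qquad\max_{j,l}\|P_j(H-I)P_l\|\lesssim\sqrt{\Lambda/m},\qquad|\xi|\le2\sqrt m\,\tau,\qquad\|E\|,\|H^{-1}E\|\le\varepsilon.$$

*Proof.* We have $\dim\mathbb H\le n^2k$. The first three claims follow from the standard singular value bounds for Gaussian matrices and from Bernstein's inequality. Given $A$, the vectors $E$ and $H^{-1}E$ are Gaussian with covariances $\tau^2H$ and $\tau^2H^{-1}$. A union bound over their coordinates gives the last claim. ∎

We work on this event from now on.

*Proof of Proposition 3.* Least squares returns $X_\star+H^{-1}E$. After thresholding, the zero slices are recovered exactly. Each of the at most $d$ other slices has spectral error at most $2\varepsilon$. The squared Frobenius error is therefore at most $4nd\varepsilon^2/k$. ∎

**Lemma 2 (Descent).** *Let $\Gamma_t=\sum_{j=0}^{k-1}\|G_t^{(j)}U_t^{(j)}\|_F^2$. For all $t$,*

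$$\eta(|X_t|+|G_t|)\le Cc_0,\qquad|\rho_{t+1}|^2\le|\rho_t|^2-\eta\Gamma_t.$$

*Proof.* Suppose $|\rho_t|\le|\rho_0|$. Lemma 1 gives $|X_t|+|G_t|\lesssim|X_\star|+\sqrt k\sigma$, so the first claim follows from (3). By (B.1),

$$\langle G_t,X_{t+1}-X_t\rangle\ge\eta(2-\eta\|G_t\|)\Gamma_t,\qquad|A(X_{t+1}-X_t)|^2\lesssim\eta^2\|X_t\|\Gamma_t.$$

Expanding $|\rho_t-A(X_{t+1}-X_t)|^2$ proves the second claim and closes the induction. ∎

In particular, one step changes each singular value of $U_t^{(j)}$ by a factor between $1+\eta\lambda_n(G_t^{(j)})\ge\frac12$ and $1+\eta\lambda_1(G_t^{(j)})\le\frac32$.

## C Proof of Theorem 1

### C.1 The target

Let $W$ be the $n\times n$ GUE matrix with density proportional to $\exp(-\operatorname{tr}W^2)$, and let $\gamma_i=\mathbb E\lambda_i(W)$. Since $n\ge2$, we have $\gamma_1>\max(\gamma_2,0)$. Put

$$\omega=\gamma_1\sqrt{2/m},\qquad\theta_i=(1-\omega)^{i-1},\qquad\text{so that}\quad\theta_i=1-\omega\sum_{l<i}\theta_l.$$

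Let $J$ be the least integer with $\theta:=\theta_{J+1}\le m^{-1/4}\Lambda^{11}$. Then $J\asymp\sqrt m\Lambda$ and $\theta\asymp m^{-1/4}\Lambda^{11}$. Set

$$\ell_i=m^{J+1-i}\sqrt m\,\tau\quad(0\le i\le J+1),\qquad b=\lceil\sqrt m\Lambda^{23}\rceil,\qquad\ell_w=c_w\tau\sqrt{k/b}.$$

The constant $c_w\in(0,1]$ is chosen in Section C.7. Until that choice, no constant depends on it.

Let $e$ be the first basis vector of $\mathbb C^n$. Let $Q_i\in\mathbb H$ equal $ee^*$ in block $i$ and vanish in the other blocks. Let $X_w$ equal $\ell_w\operatorname{diag}(1,1,0,\dots,0)$ in the weak blocks $J+1,\dots,J+b$ and vanish in the others. Define

$$S_i=\sum_{1\le l<i}\ell_lQ_l,\qquad X_\star=S_{J+1}+X_w.$$

All blocks used are complex. The tubal-rank is $2$, the total rank is $2J+4b\le\sqrt m\Lambda^{24}$, and $|X_w|=2c_w\sqrt k\,\tau$.

### C.2 The random matrices on the plateaus

Let $\mathcal T_l$ consist of the elements of block $l$ supported on the first row and column. Put $\mathcal T_{<i}=\bigoplus_{1\le l<i}\mathcal T_l$. Let $N_i$ project $\mathbb H$ onto $\mathcal T_{<i}^\perp$, and let $\Pi_i$ project $\mathbb R^m$ onto $(A\mathcal T_{<i})^\perp$. For $i\le J$ and complex $j\ne i$, define

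$$H_i=A^*\Pi_iA,\qquad\psi_i=\frac{\Pi_iAQ_i}{|\Pi_iAQ_i|},\qquad W_{ij}=\sqrt m\,(A^*\psi_i)^{(j)},\qquad a_{ij}=\frac{\lambda_1(W_{ij})}{\gamma_1}.$$

For $i<j$, let $w_{ij}$ be a top unit eigenvector of $W_{ij}$, and put

$$\beta_{ij}=\mu_7\Big(1+\frac1{\lambda_1(W_{ij})-\lambda_2(W_{ij})}\Big).$$

For $j\le J$, put $w_{jj}=e$ and $\beta_{jj}=\mu_7$. Angles are taken between complex lines, so they lie in $[0,\pi/2]$.

Call a complex block $j\ge2$ *good* if, for every $i\le\min(j,J)$,

$$\beta_{ij}\le m^{-1/8}\qquad\text{and, when }i\ge2,\qquad\angle(w_{i-1,j},w_{ij})\le\tfrac\pi2-\beta_{i-1,j}-\beta_{ij}.$$

All other complex blocks are *bad*.

**Lemma 3.** *With probability at least $1-1/(2m)$, the following hold.*

- **(E1)** *$\|P_j(H_i-N_i)P_l\|\lesssim\mu_1$ for all $i\le J$ and all blocks $j,l$. Also every $\|W_{ij}\|\lesssim\sqrt\Lambda$.*
- **(E2)** *For $i\le J+1$ and complex $j\ge i$,*
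$$\omega\sum_{l<i}\theta_la_{lj}=1-\theta_i+O(m^{-1/4}\Lambda).$$
*For $1\le j<i$, the sum with $l=j$ omitted is at most the right side. For complex $j>J$,*
$$\omega\sum_{l\le J}\theta_l\lambda_2(W_{lj})=(1-\theta)\gamma_2+O(m^{-1/4}\Lambda).$$
- **(E3)** *The triangular matrix $(a_{li}-1)_{l<i\le J}$ has operator norm $O(\sqrt J)$.*
- **(E4)** *At most $C\Lambda^{16}$ of the blocks $1,\dots,J$ are bad.*
- **(E5)** *$|E|\lesssim\sqrt k\,\tau$. There is a set $V$ of at least $ck$ good blocks $j>J$ with $E^{(j)}\succeq\tau I$.*

*Proof.* Condition on $A|_{\mathcal T_{<i}}$. On $\mathcal T_{<i}^\perp$, the map $\Pi_iA$ is then a Gaussian matrix with $m-O(J)$ rows and entry variance $1/m$. It vanishes on $\mathcal T_{<i}$. By Bernstein's inequality and a union bound, all entries of all $H_i-N_i$ are $O(J/m+\sqrt{\Lambda/m})=O(\mu_1)$.

The vector $\psi_i$ lies in $A\mathcal T_{<i+1}$, is orthogonal to $A\mathcal T_{<i}$, and depends only on $A|_{\mathcal T_{<i+1}}$. So the $\psi_i$ are orthonormal. Exposing the blocks of $A$ in order shows that the $W_{ij}$ with $i<j$ are jointly i.i.d. copies of $W$.

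Now fix $j\le J$ and condition on $A|_{\mathcal T_{<J+1}}$. The $W_{ij}$ with $i>j$ are independent copies of $W$ with its first row and column set to zero. That matrix is a conditional expectation of $W$, so $\mathbb Ea_{ij}\le1$ by Jensen's inequality.

Eigenvalues are Lipschitz functions of the Gaussian entries, so their fluctuations are sub-Gaussian. This gives the rest of (E1). It also gives (E2), with deviations $O(\omega\sqrt{J\Lambda})$, after splitting each sum into $l<j$ and $l>j$. A $J\times J$ matrix with independent centered sub-Gaussian entries has norm $O(\sqrt J)$ with probability at least $1-2\exp(-J)$ (Vershynin, 2018, Theorem 4.4.5). This is (E3).

The GUE eigenvalue density contains the factor $(\lambda_1-\lambda_2)^2$, so $\mathbb P(\lambda_1-\lambda_2\le x)\lesssim x^3$. Hence

$$\mathbb E\beta_{ij}^2\lesssim\mu_7^2,\qquad\mathbb P(\beta_{ij}>m^{-1/8})\lesssim(m^{1/8}\mu_7)^3\le\mu_7^2.$$

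For $i<j$, the line spanned by $w_{ij}$ is uniform and independent of the eigenvalues. Thus $\mathbb P(|w_{ij}^*w|\le x)\le(n-1)x^2$ for any fixed unit vector $w$. Each block $j\ge2$ is therefore bad with probability $O(J\mu_7^2)=O(\mu_{15})$, independently of the others. Chernoff's inequality gives (E4) and bounds the total number of bad blocks by $O(k\mu_{15})$.

Finally, given $\xi$, the complex blocks of $E$ are independent copies of $|\xi|W/\sqrt m$. With overwhelming probability, $|\xi|/\sqrt m\in[\tau/2,2\tau]$. Since $\mathbb P(W\succeq2I)>0$, concentration gives (E5). Each failure probability above can be made $O(m^{-2})$. ∎

We work on this event too. The rest of the proof is deterministic.

### C.3 Analysis of the three phases

For $1\le i\le J+1$, define

$$z_t^i=|X_t-S_i|+\ell_i,\qquad p_t^i=(I-\Pi_i)\rho_t.$$

Since $|X_\star-S_i|+|\xi|\lesssim\ell_i$, Lemmas 1 and 2 give

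$$z_t^i\asymp|\rho_t|+\ell_i,\qquad z_{t'}^i\lesssim z_t^i\quad(t'\ge t).\tag{C.1}$$

An iterate is *ready for level $i$* if it satisfies two conditions.

- **(S1)** For complex $j\ge i$, we have $\alpha^\Lambda\le\sigma_n(U^{(j)})\le\sigma_1(U^{(j)})\le\alpha^{\theta/2}$. For $1\le j<i$, we have $\sigma_2(U^{(j)})\le\alpha^{\theta/2}$.
- **(S2)** $z^i\le\mu_3\ell_{i-1}$ and $|p^i|\le\mu_3^2\ell_{i-1}$.

The iterate at $t_1=0$ is ready for level $1$.

**Lemma 4 (Plateau phase).** *Suppose the iterate at time $t_i$ is ready for level $i\le J$, where $t_1=0$. There is a later time $t_{i+1}$ at which (S2) holds for level $i+1$. There are also numbers $h_t\ge0$, $t_i\le t<t_{i+1}$, with $\sum h_t\lesssim\mu_5$, such that on this interval:*

- *(a) $D_i:=\eta\ell_i(t_{i+1}-t_i)/L$ lies in $[\theta/4,3\Lambda]$.*
- *(b) For complex $j\ne i$, $\ \|\eta G_t^{(j)}-\eta\ell_i\sqrt{2/m}\,W_{ij}\|\le C\eta\ell_i\Lambda^6/m+h_t$.*
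- *(c) Except in the last $O_*(1)$ steps, $\|\eta G_t^{(i)}-\eta\ell_iee^*\|\le C\eta\ell_i\mu_2+h_t$. Moreover, $\log\sigma_1(U^{(i)}_{t_{i+1}})=O_*(1)$.*
- *(d) $\sigma_2(U^{(i)}_{t_{i+1}})\le\alpha^{-C\mu_3}\sigma_1(U^{(i)}_{t_i})$, and $U_t^{(j)}=o(1)$ for complex $j>i$.*

**Lemma 5 (Accumulation phase).** *For every $i\le J+1$, the iterate at $t_i$ is ready for level $i$. Let $c_1=(1-\gamma_2/\gamma_1)/3$. At time $t_{J+1}$, every complex block $j>J$ has $\sigma_2(U^{(j)})\le\alpha^{c_1}$, and every good block $j>J$ has $\sigma_1(U^{(j)})\ge\alpha^{2\theta}$.*

**Lemma 6 (Overfitting phase).** *Let $T=t_{J+1}+\lceil12\theta L/(\eta\tau)\rceil$. For a suitable $c_w$,*

$$|Z_t|^2\ge ck\tau^2\quad(t\le T),\qquad|\rho_T|^2\le|\xi|^2-ck\tau^2.$$

### C.4 Proof of Theorem 1

For $t\ge T$, Lemmas 2 and 6 give

$$-ck\tau^2\ge|\rho_t|^2-|\xi|^2\ge2\langle E,Z_t\rangle\ge-2|E||Z_t|.$$

By (E5), $|Z_t|\gtrsim\sqrt k\,\tau$. Lemma 6 gives the same bound for $t\le T$. Hence $\|\mathcal X_t-\mathcal X_\star\|_F^2=|Z_t|^2/k\gtrsim k\sigma^2/m$ for all $t$. ∎

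### C.5 Proof of Lemma 4

**Step 1: contraction along the learned levels.** For $2\le i\le J+1$ and all $t$, we claim that

$$|p_{t+1}^i|\le(1-\eta\ell_{i-1}/2)|p_t^i|+C\eta(z_t^i)^2.\tag{C.2}$$

Let $\mathcal DG=GS_i+S_iG$. This operator is PSD with range $\mathcal T_{<i}$, and its nonzero eigenvalues are $\ell_l$ and $2\ell_l$ for $1\le l<i$. So $A\mathcal DA^*$ is PSD with range $A\mathcal T_{<i}$ and nonzero eigenvalues in $[\ell_{i-1}/2,3\ell_1]$. By (B.1) and (C.1),

$$\rho_{t+1}=(I-\eta A\mathcal DA^*)\rho_t+O\big(\eta(z_t^i)^2\big).$$

Applying $I-\Pi_i$ proves (C.2). For $i=1$, we have $p_t^1=0$.

**Step 2: control of the residual.** Drop the superscript $i$ from $z$ and $p$. Let $X_t^{\rm re}$ be the part of $X_t$ in the real blocks. Define

$$\phi_t=\Big(\frac1{\mu_3\ell_{i-1}}+\eta(t-t_i)\Big)^{-1},\qquad\bar x_t=\mu_2\ell_i+\phi_t,\qquad\bar z_t=\ell_i+\phi_t,$$

except that $\phi_t=0$ when $i=1$. Let $t_a$ be the first $t\ge t_i$ with $\phi_t\le\mu_2\ell_i$. Then $t_a-t_i=O_*(1)$ and $\eta\sum_{t_i\le t<t_a}\phi_t\lesssim\Lambda$.

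We prove four claims by induction for $t_i\le t\le t_i+3\Lambda L/(\eta\ell_i)$.

- (i) $\sigma_1(U_t^{(j)})\le\alpha^{\theta/4}$ for complex $j>i$, and $\sigma_2(U_t^{(j)})\le\alpha^{\theta/4}$ for $1\le j<i$.
- (ii) $\|X_t^{(i)}\|\le2\ell_i$.
- (iii) $\|X_t^{\rm re}\|\le\bar x_t$.
- (iv) $|p_t|\le\Lambda\bar z_t^2/\ell_{i-1}$.

They hold at $t_i$. Suppose they hold up to time $t$. By (C.1) and (S2), $z_t\lesssim\mu_3\ell_{i-1}$.

For $1\le l<i$, claim (i) gives $X_t^{(l)}=uu^*+o(1)$, and $|e^*u|^2\ge\ell_l/2$. The part $u_\perp$ of $u$ orthogonal to $e$ satisfies $|e^*u||u_\perp|\le\|(X_t-S_i)^{(l)}\|+o(1)$. Summing $|u_\perp|^2$ over $l$ gives

$$N_iX_t=P_iX_t+X_t^{\rm re}+O(z_t^2/\ell_{i-1}).$$

Also $|X_\star-S_{i+1}|+|\xi|\lesssim\ell_{i+1}\le z_t^2/\ell_{i-1}$. Since $\Pi_iA$ vanishes on $\mathcal T_{<i}$,

$$\rho_t=\Pi_iA(\ell_iQ_i-P_iX_t-X_t^{\rm re})+p_t+O(z_t^2/\ell_{i-1}).$$

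Claim (iv) implies $|p_t|\le\bar z_t$. So (C.1) gives $z_t\lesssim\bar z_t+\mu_3z_t$, and hence $z_t\lesssim\bar z_t$. It follows that

$$\rho_t=\Pi_iA(\ell_iQ_i-P_iX_t-X_t^{\rm re})+O(\Lambda\ell_i/m+\mu_4\phi_t).\tag{C.3}$$

Apply $A^*$ and use (E1), noting that $|\Pi_iAQ_i|^2=2+O(\mu_1)$. For complex $j\ne i$, we obtain

$$\|G_t^{(j)}-\ell_i\sqrt{2/m}\,W_{ij}\|\lesssim\mu_1\|X_t^{(i)}\|+\Lambda^3\ell_i/m+\mu_4\phi_t.\tag{C.4}$$

For $j=i$ and for real $j$, we obtain

$$\|G_t^{(j)}-(\ell_iQ_i-X_t)^{(j)}\|\le C(\mu_1\ell_i+\mu_4\phi_t)\le\bar x_t/10.\tag{C.5}$$

We now check the claims at time $t+1$.

For (i), estimate (C.4) gives $\|G_t^{(j)}\|\lesssim\mu_1\ell_i+\mu_4\phi_t$. The singular values in question have therefore grown by at most $\alpha^{-C\mu_2}$ since $t_i$, and $C\mu_2<\theta/4$.

For (ii) and (iii), we use the following fact. If $\|UU^*\|\le x\le1/(3\eta)$, then

$$\|(I-\eta UU^*+\eta\Delta)U\|^2\le x(1-\eta x+\eta\|\Delta\|)^2,$$

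because $y\mapsto\sqrt y(1-\eta y)$ is increasing on $[0,x]$. For a real block, this and (C.5) give the bound $\bar x_t-\eta\bar x_t^2\le\bar x_{t+1}$. Block $i$ is $o(1)$ up to time $t_a$. After that, use $x=2\ell_i$ and $\|\Delta\|\le1.1\ell_i$.

For (iv), take $i\ge2$. By (C.2) and $z_t\lesssim\bar z_t$,

$$|p_{t+1}|\le(1-\eta\ell_{i-1}/4)\Lambda\bar z_t^2/\ell_{i-1}.$$

Since $\bar z_{t+1}^2\ge(1-2\eta\mu_3\ell_{i-1})\bar z_t^2$, this closes the induction.

**Step 3: escape of block $i$.** Let $t_b$ be the first $t\ge t_a$ with $\|X_t^{(i)}\|\ge\mu_2\ell_i$. Define $v_{t_a}=e$ and $v_{t+1}=(I+\eta G_t^{(i)})v_t$.

For $t_a\le t<t_b$ within the range of Step 2, (C.5) gives $G_t^{(i)}=\ell_iee^*+O(\mu_2\ell_i)$. By Lemma 7,

$$\angle(v_t,e)\lesssim\mu_2,\qquad|v_{t+1}|\ge\big(1+\eta\ell_i(1-C\mu_2)\big)|v_t|.$$

Now $\sigma_1(U_t^{(i)})\ge|v_t|\sigma_n(U_{t_a}^{(i)})$, and $\log\sigma_n(U_{t_a}^{(i)})\ge-\Lambda L-O_*(1)$. Hence $\eta\ell_i(t_b-t_i)\le2\Lambda L$. Set

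$$K=\lceil\Lambda^2/(\eta\ell_i)\rceil,\qquad t_{i+1}=t_b+2K.$$

This time lies in the range of Step 2, so $D_i\le3\Lambda$.

For $t_a\le t<t_b$, the product of the two largest eigenvalues of $I+\eta G_t^{(i)}$ is at most $(1+C\eta\ell_i\mu_2)|v_{t+1}|/|v_t|$. For any vector $u$, we have $\operatorname{dist}(u,\mathbb Cv)=|u\wedge v|/|v|$. So each step multiplies distances to the moving line $\mathbb Cv_t$ by at most $1+C\eta\ell_i\mu_2$.

It follows that $U_{t_b}^{(i)}$ is within $\alpha^{-C\mu_3}\sigma_1(U_{t_i}^{(i)})=o(1)$ of a rank-one matrix with column space $\mathbb Cv_{t_b}$. Only $O_*(1)$ steps remain, so the same holds up to $t_{i+1}$, with the line $\mathbb Cv_t$ and a larger $C$. Together with (i), this proves (d).

**Step 4: convergence of block $i$.** On $[t_b,t_{i+1}]$ we thus have $X_t^{(i)}=u_tu_t^*+o(1)$, where $u_t$ is a fixed multiple of $v_t$. By (C.5),

$$u_{t+1}=\big((1-\eta|u_t|^2)I+\eta\ell_iee^*+O(\eta\ell_i\mu_2)\big)u_t.$$

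Lemma 7(a) keeps $\angle(u_t,e)\lesssim\mu_2$. Therefore $y_t=|u_t|/\sqrt{\ell_i}$ satisfies

$$y_{t+1}=y_t\big(1+\eta\ell_i(1-y_t^2+O(\mu_2))\big),\qquad y_{t_b}^2\ge\mu_2/2,\qquad y_t\le2.$$

Below $1/2$, this sequence grows by a factor of at least $1+\eta\ell_i/2$ per step. Above $1/2$, the distance $|y_t-1|$ contracts by $1-\eta\ell_i/2$, up to an error $O(\eta\ell_i\mu_2)$. So $\|X_t^{(i)}-\ell_iee^*\|\lesssim\mu_2\ell_i$ on $[t_b+K,t_{i+1}]$.

On that interval, (C.3) and (C.1) give $z_t^{i+1}\lesssim\mu_2\ell_i$. Applying (C.2) with index $i+1$ for $K$ steps gives $|p_{t_{i+1}}^{i+1}|\lesssim\mu_2^2\ell_i$. Thus (S2) holds for level $i+1$.

Finally, take

$$h_t=C\eta\mu_4\phi_t\mathbf 1_{t<t_a}+C\eta\mu_1\ell_i\mathbf 1_{t\ge t_b}.$$

Then $\sum h_t\lesssim\mu_5$, and (C.4) and (C.5) give (b) and (c). By (c) and (S1), $(1+C\mu_2)D_i\ge\theta/2-o(1)$. This completes (a). ∎

### C.6 Proof of Lemma 5

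We use induction, adding the claim $\omega\sum_{l<i}D_l\le2$ to readiness for level $i$. Suppose both hold up to level $i\le J$. Lemma 4 defines $D_1,\dots,D_i$, and $\omega\sum_{l\le i}D_l\le3$. For $q\le i+1$, put

$$B_{qj}=\omega\sum_{l<q,\ l\ne j}D_la_{lj}.$$

**Step 1: bounds for every block.** Sum Lemma 4(b) over the levels. For complex $j\ge q$,

$$\frac{\log\sigma_1(U_{t_q}^{(j)})}L\le-1+B_{qj}+O(\mu_6),\qquad\frac{\log\sigma_n(U_{t_q}^{(j)})}L\ge-C\sqrt\Lambda.\tag{C.6}$$

For $1\le j<q$, use Lemma 4(d) at level $j$. This gives the first bound with $\sigma_2$ in place of $\sigma_1$.

**Step 2: the reverse bound for good blocks.** Let $j\ge q$ be good. Since $U_0^{(j)}$ has rank $n$, there is a unit vector $x$, independent of $\alpha$, such that $U_0^{(j)}x$ is a nonzero multiple of $w_{1j}$. We follow the vector $U_t^{(j)}x$.

At level $l<q$, apply Lemma 7 with $M=\eta\ell_l\sqrt{2/m}\,W_{lj}$ and $\beta=\beta_{lj}$. Lemma 4(b) verifies its hypothesis on the perturbation. For $l\ge2$, the vector enters the level within angle $\beta_{l-1,j}$ of $w_{l-1,j}$. By goodness, it is then within $\pi/2-\beta_{lj}$ of $w_{lj}$. After $O_*(1)$ steps it is within $\beta_{lj}$ of $w_{lj}$, and it stays there. By Lemma 4(a), this happens before the level ends.

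Sum the growth bound of Lemma 7(c), using $\beta_{lj}^2\le m^{-1/4}$ and $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. We obtain

$$L^{-1}\log|U_{t_q}^{(j)}x|\ge-1+B_{qj}-O(m^{-1/4}\sqrt\Lambda).\tag{C.7}$$

**Step 3: the lengths of the plateaus.** Let $j\le i$ be good. At level $j$, Lemma 4(c) lets us apply Lemma 7 once more, with $M=\eta\ell_jee^*$ and $\beta=\beta_{jj}$. Here $\eta\ell_j\le1/m$, because $j\ge2$. During this level, the logarithm of $|U_t^{(j)}x|$ gains at least $(1-C\mu_2)D_jL-O_*(1)$. That of $\sigma_1(U_t^{(j)})$ gains at most $(1+C\mu_2)D_jL+O_*(1)$.

The level ends with $\log\sigma_1=O_*(1)$. So (C.6) and (C.7) give

$$\chi_j:=D_j-1+B_{jj}=O(m^{-1/4}\sqrt\Lambda).$$

For bad $j$, Lemma 4(a) and (E1) give $|\chi_j|\lesssim\Lambda$. By (E4), the vector $\chi=(\chi_j)_{j\le i}$ has norm $O(\Lambda^9)$.

Let $F_j=D_j-\theta_j$. The recursion for $\theta_j$ gives

$$F_j+\omega\sum_{l<j}F_l=\chi_j-\omega\sum_{l<j}(a_{lj}-1)D_l.$$

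By (E3), the last term, as a vector in $j$, has norm $O(\omega\sqrt J\cdot\sqrt J\Lambda)=O(\Lambda^2)$. The inverse of the operator on the left is convolution with

$$(1,\,-\omega,\,-\omega(1-\omega),\,-\omega(1-\omega)^2,\dots),$$

which has operator norm at most $2$. Hence $|F|\lesssim\Lambda^9$.

**Step 4: closing the induction.** By Cauchy–Schwarz and (E1), replacing $D_l$ by $\theta_l$ changes $B_{i+1,j}$ by $O(\omega\sqrt{J\Lambda}\,\Lambda^9)=O(m^{-1/4}\Lambda^{10})$. So (E2) gives

$$B_{i+1,j}=1-\theta_{i+1}+O(\theta/\Lambda)\qquad(j>i),$$

and the same upper bound for $j\le i$. Likewise $\omega\sum_{l\le i}D_l\le1+O(\theta/\Lambda)\le2$.

Since $\theta_{i+1}\ge\theta$, Step 1 yields (S1) for level $i+1$. Lemma 4 yields (S2). This closes the induction.

At $q=J+1$, (C.7) gives $\sigma_1\ge\alpha^{2\theta}$ for good $j>J$. For any complex $j>J$, one step multiplies $\sigma_1\sigma_2$ by at most $\exp\big(\eta(\lambda_1+\lambda_2)(G_t^{(j)})\big)$. Lemma 4(b), the same replacement of $D_l$ by $\theta_l$, and (E2) give

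$$L^{-1}\log(\sigma_1\sigma_2)\le-(1-\gamma_2/\gamma_1)+O(\theta)\le-2c_1.$$

Since $\sigma_2^2\le\sigma_1\sigma_2$, the lemma follows. ∎

### C.7 Proof of Lemma 6

Write $S=S_{J+1}$, $Y_t=X_t-S$ and $\zeta=\xi+AX_w$, so that $\rho_t=\zeta-AY_t$. Sums over $t$ below run over $t_{J+1}\le t<T$. On this interval, (S2) and (C.1) give $|G_t|\lesssim\mu_3\ell_J$.

**Step 1: most iterates are almost critical.** Call $t$ *calm* if $\Gamma_t\le L^{-1/2}$. By Lemma 2, all but $O_*(1)\sqrt L$ times are calm. At a calm time, $G_tX_t=o(1)$. Dropping the index $t$, we have for $1\le l\le J$

$$\ell_l^2\,e^*G^{(l)}e=e^*\big((X-Y)G(X-Y)\big)^{(l)}e=e^*(YGY)^{(l)}e+o(1).$$

Therefore

$$|\langle G,Y\rangle|=|\langle G,S\rangle|+o(1)\le\|G\||Y|^2/\ell_J+o(1)\le C\mu_3|Y|^2+o(1).$$

Insert this into the two identities

$$\langle A^*\zeta,Y\rangle=\langle G,Y\rangle+|AY|^2,\qquad|\zeta|^2=|\rho|^2+2\langle G,Y\rangle+|AY|^2.$$

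Since $|A^*\zeta|\lesssim\sqrt k\,\tau$, every calm time satisfies

$$|Y_t|+|G_t|\lesssim\sqrt k\,\tau,\qquad|\rho_t|^2\le|\zeta|^2-|Y_t|^2/3+o(1).\tag{C.8}$$

**Step 2: the noise is fitted by time $T$.** For $j\in V$, we have $\lambda_n(G_t^{(j)})\ge\tau-\|(HZ_t)^{(j)}\|$. Also $\log(1+y)\ge\min(y/2,2y)$ for $|y|\le\frac12$. So one step raises $\log\sigma_1(U_t^{(j)})$ by at least

$$\eta\tau/2-2\eta\|(HZ_t)^{(j)}\|.$$

By Lemmas 2 and 5, the total gain is at most $2\theta L+O_*(1)$. Summing over $t$ and $j\in V$ gives

$$\#V\,\big(2\theta L+O_*(1)\big)\ge6\theta L\,\#V-3\sqrt{\#V}\,\eta\sum_t|Z_t|.$$

The average of $|Z_t|$ is thus at least $(\frac19-o(1))\tau\sqrt{\#V}$. Times that are not calm contribute $o(1)$ to this average. So some calm time has $|Z_t|\ge c_2\sqrt k\,\tau$, where $c_2$ does not depend on $c_w$.

At that time, $|Y_t|\ge(c_2-2c_w)\sqrt k\,\tau$. On the other hand,

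$$|\zeta|^2=|\xi|^2+2\langle E,X_w\rangle+|AX_w|^2\le|\xi|^2+Cc_wk\tau^2.$$

Choose $c_w$ small. Then (C.8) and Lemma 2 give $|\rho_T|^2\le|\xi|^2-ck\tau^2$.

**Step 3: the weak blocks are not learned by time $T$.** By (C.8), and because $|G_t|=O_*(1)$ at the other times,

$$\sum_{j\text{ weak}}\eta\sum_t\|G_t^{(j)}\|\le\sqrt b\,\eta\sum_t|G_t|\lesssim\theta L\sqrt{bk}\le bL/\sqrt\Lambda.$$

The last step uses $\theta^2k\le b/\Lambda$. So at least half of the weak blocks have $\eta\sum_t\|G_t^{(j)}\|\le c_1L/2$.

By Lemma 5, these blocks have $\sigma_2(U_t^{(j)})\le\alpha^{c_1/2}$ on $[t_{J+1},T]$. Before $t_{J+1}$ they are $o(1)$, by Lemma 4(d). Weyl's inequality gives $\|Z_t^{(j)}\|\ge\ell_w-o(1)$ for each of them. Each complex block is counted twice in $|Z_t|^2$, so for all $t\le T$,

$$|Z_t|^2\ge b\ell_w^2-o(1)=c_w^2k\tau^2-o(1).\qquad∎$$

## D Proof of Theorem 2

Write $G_t=Z_t+\Delta_t$, where $\Delta_t=(H-I)Z_t+E$. Put $I_T=\eta\sum_{t<T}\|\Delta_t\|$. By Lemma 1,

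$$\|\Delta_t\|\le\varepsilon+\mu\sum_j\|Z_t^{(j)}\|,\qquad\mu=C\sqrt{\Lambda/m}.\tag{D.1}$$

The assumption on $m$ makes $\mu d$ as small a constant as we wish.

**Step 1: the integrated error of one block.** Let $w$ be a unit eigenvector of $G_t^{(j)}$ with eigenvalue $-g<0$. Since $X_\star\succeq0$, we have $g\le\|\Delta_t\|+w^*X_t^{(j)}w$. Also $g^2w^*X_t^{(j)}w\le\Gamma_t$. Hence

$$\lambda_n(G_t^{(j)})\ge-\|\Delta_t\|-\Gamma_t^{1/3}.$$

Since $U_0^{(j)}$ has rank $n$ and $X_T$ is bounded,

$$\sum_{t<T}\log\det(I+\eta G_t^{(j)})=\tfrac12\log\frac{\det X_T^{(j)}}{\det X_0^{(j)}}\le nL+O_*(1).$$

Apply $\log(1+y)\ge\min(y/2,2y)$ to each eigenvalue. This bounds the sum of the positive eigenvalues in terms of the negative ones. By Hölder's inequality and Lemma 2, $\eta\sum_{t<\hat t}\Gamma_t^{1/3}=O_*(1)L^{2/3}$. Therefore

$$\eta\sum_{t<T}\|Z_t^{(j)}\|\lesssim L+I_T\qquad(T\le\hat t).\tag{D.2}$$

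**Step 2: the zero blocks stay dormant.** We show by induction that $I_T\le L/3$ for $T\le\hat t$. Where $X_\star^{(j)}=0$, we have $G_t^{(j)}\preceq\|\Delta_t\|I$. So $I_t\le L/3$ implies $\|U_t^{(j)}\|\le\alpha^{1/2}$.

At most $d$ blocks of $X_\star$ are nonzero. If the claim holds before time $T$, then (D.1) and (D.2) give

$$I_T\le L/4+C\mu d(L+I_T)+o(1)L.$$

This implies $I_T\le L/3$.

**Step 3: from an average to the last iterate.** Put $T_q=\lfloor2^{-q}\hat t\rfloor$ and $M_q=\max_{T_q\le t\le\hat t}\|Z_t\|$, and fix $q$. By (D.2), each block has a time in $[T_{q+1},T_q)$ at which $\|Z_t^{(j)}\|\lesssim2^q\varepsilon$. On $[T_{q+1},\hat t\,]$, (D.1) and Step 2 give $\|\Delta_t\|\le2\varepsilon+\mu dM_{q+1}$. Applying Lemma 8 to each block from that time gives

$$M_q\le C2^q\varepsilon+M_{q+1}/4.$$

By Lemma 2, there is a $q_0$ independent of $\alpha$ with $4^{-q_0}M_{q_0}\le\varepsilon$. Iterating gives $M_0\lesssim\varepsilon$. With Step 2, we obtain $|Z_{\hat t}|^2\le Cd\varepsilon^2+o(1)$. Dividing by $k$ proves the theorem. ∎

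## E Technical lemmas

**Lemma 7 (Perturbed power iteration).** *Let $M$ be Hermitian with $\|M\|\le\frac14$, top unit eigenvector $w$ and gap $g=\lambda_1(M)-\lambda_2(M)>0$. Let $v_0\ne0$ and*

$$v_{t+1}=\big((1-c_t)I+M+F_t\big)v_t,\qquad0\le c_t\le\tfrac14,\qquad\|F_t\|\le\nu+h_t,$$

*where $h_t\ge0$ and $\sum h_t\le h$. Suppose $64(\nu/g+h)\le\beta\le\frac1{10}$, and put $\varphi_t=\angle(v_t,w)$.*

- *(a) If $\varphi_0\le\beta/2$, then $\varphi_t\le\beta$ for all $t$.*
- *(b) If $\varphi_0\le\pi/2-\beta$, then $\varphi_t\le\beta$ for all $t\ge32/(g\beta)$.*
- *(c) If $c_t=0$ and $\varphi_t\le\beta$, then $|v_{t+1}|\ge\big(1+\lambda_1(M)-2\beta^2\|M\|-\|F_t\|\big)|v_t|$.*

*Proof.* The matrix $(1-c_t)I+M$ has eigenvalues in $[\frac12,\frac54]$, and it multiplies $\tan\varphi_t$ by at most $1-g/2$. Adding $F_tv_t$ turns the resulting line by at most $4\|F_t\|$. Thus

$$\varphi_{t+1}\le\varphi_t-\tfrac g4\sin2\varphi_t+4\nu+4h_t.$$

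On $[\beta/2,\pi/2-\beta/2]$, the angle falls by at least $g\beta/16-4h_t$ per step, and $4h\le\beta/16$. An excursion from $[0,\beta/2]$ therefore never exceeds $\beta/2+4\nu+4h\le\beta$. This proves (a).

Under the hypothesis of (b), the angle stays below $\pi/2-\beta/2$ and reaches $[0,\beta/2]$ within $32/(g\beta)$ steps. Then (a) applies. For (c), use $|v_{t+1}||v_t|\ge\operatorname{Re}v_t^*v_{t+1}$. ∎

**Lemma 8 (Stability of one block).** *Let $X_\star$ and $X_t$ be PSD $n\times n$ matrices with $\eta(\|X_\star\|+\|X_t\|)\le\frac14$. Let $Z_t=X_\star-X_t$ and*

$$X_{t+1}=(I+\eta G_t)X_t(I+\eta G_t),\qquad G_t=Z_t+\Delta_t,$$

*where $\Delta_t$ is Hermitian. If $\delta>0$ bounds $\|Z_0\|$ and every $\|\Delta_t\|$, then $\|Z_t\|\lesssim\delta$ for all $t$.*

*Proof.* Let $K>1$ be a constant chosen below. Pick $B\in\{\delta,K\delta,\dots,K^n\delta\}$ such that $X_\star$ has no eigenvalue in $(B,KB]$. If $\eta B>1$, the claim follows from $\|Z_t\|\le1/\eta$. So assume $\eta B\le1$.

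Diagonalize $X_\star$. Call an index *large* if its eigenvalue exceeds $KB$, and *small* otherwise. Let $X_t'$ be the submatrix of $X_t$ on the small indices, and put $y_t=\operatorname{tr}X_t'$. We show by induction that

$$|(Z_t)_{ab}|\le2B\quad\text{whenever $a$ or $b$ is large},\qquad y_t\le C_2B.$$

Both hold at $t=0$ if $C_2\ge2n$.

On the small indices, $G_t$ is within $2B$ of $-X_t'$. Between a small and a large index, the entries of $G_t$ and $X_t$ have modulus at most $3B$. Expanding the update and using $\eta\|X_t\|\le\frac14$ gives

$$y_{t+1}-y_t\le\eta\big(-\|X_t'\|_F^2+4By_t+CB^2\big)\le\eta\big(-y_t^2/n+4By_t+CB^2\big).$$

Here $C$ depends on neither $C_2$ nor $K$. The right side is always $O(B)$, and it is negative once $y_t/B$ exceeds a constant. So the bound on $y_t$ is preserved for some $C_2$ independent of $K$.

The two induction claims imply $\|Z_t\|,\|G_t\|\le C_3B$, with $C_3$ independent of $K$. We have

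$$Z_{t+1}=Z_t-\eta(G_tX_\star+X_\star G_t)+\eta(G_tZ_t+Z_tG_t)-\eta^2G_tX_tG_t.$$

If $a$ or $b$ is large, the sum $\lambda$ of their eigenvalues exceeds $KB$. With $K=3C_3^2$,

$$|(Z_{t+1})_{ab}|\le(1-\eta\lambda)2B+\eta\lambda B+3\eta C_3^2B^2\le2B.$$

This closes the induction, and $\|Z_t\|\le C_3K^n\delta$. ∎
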